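# A short proof of the oracle inequality for the dynamics of a discrete time stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Summary.** A stationary autoregression $X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1}$, with marginal density $f$, is observed through $Z_i=X_i+\varepsilon_i$. The errors are i.i.d., independent of $(X_i)$, and have a known ordinary smooth or super smooth density. Comte, Lacour and Rozenholc (2010) proved an oracle inequality for a penalized projection estimator of $bf\in\mathbb L^2$, when the penalty has a large enough constant and is at most one on the collection of models. We give a short proof for the same estimator and the same penalty. In the Fourier domain, the error is the sum of a martingale in reversed time and a term that involves no deconvolution. A telescoping sum controls the first, and a fourth moment taken frequency by frequency controls the second. Neither Talagrand's inequality nor coupling is used. The original moment and mixing assumptions are relaxed to $\mathbb E|Z_1|^p<\infty$ and $\sum_k k\beta(k)^{1-4/p}<\infty$ for some $p>4$.

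KEYWORDS. Adaptive Estimation; Deconvolution; Hidden Markov Model; Mixing; Reversed Martingale; Stochastic Volatility.

## 1. Introduction

In a discrete time stochastic volatility model, the return of an asset is $Y_i=\exp(X_i/2)\eta_i$, where $(\eta_i)$ is a noise and $(X_i)$ is a hidden autoregression. Taking the logarithm of $Y_i^2$ and subtracting a known constant leads to

$$
Z_i=X_i+\varepsilon_i,\qquad X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1}, \tag{1}
$$

where the law of $\varepsilon_i$ is known. Comte, Lacour and Rozenholc (2010), hereafter CLR, estimate $b$ by dividing an estimator of $\ell=bf$ by an estimator of the stationary density $f$. Their main result, Theorem 3.1, is an oracle inequality for the numerator. We refer throughout to the numbering of the HAL version of their paper.

Their proof extends the method of Comte *et al.* (2006) for density deconvolution and of Comte and Taupin (2007) for regression with errors in variables. It cuts an empirical process into ten pieces and applies Talagrand's inequality under several different conditionings. It also imports deviation bounds for mixing sequences from Tribouley and Viennet (1998), Baraud *et al.* (2001) and Comte and Merlevède (2002). We know of no later proof of the theorem.

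Related problems have been treated in two ways. For the density of a dependent hidden sequence, Comte *et al.* (2008) obtain a general bound whose remainder grows with the largest model, and they remove this term by coupling when the noise is ordinary smooth. Duval and Kappus (2018) and Ammous *et al.* (2023) have short proofs based on pointwise deviations of the empirical characteristic function. These concern other estimators and lose a logarithmic factor.

Our proof rests on two observations.

- When time is read backwards, the weight $Z_{k+1}$ is known before the error $\varepsilon_k$ is drawn. The whole effect of the deconvolution is then carried by one martingale. There is no need to separate odd from even indices, or to treat $b$, $\sigma\xi$ and $\varepsilon$ separately.
- What remains has a fourth moment that is bounded uniformly in the frequency, while the penalty allots a budget proportional to $|f_\varepsilon^*(u)|^{-2}$ to frequency $u$. The expected excess is therefore at most a multiple of $|f_\varepsilon^*(u)|^2$, which is integrable. This replaces coupling and the concentration inequalities for mixing sequences.

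Several ingredients are borrowed. Truncation and centering given the hidden process already appear in CLR. Lemma 5.1 is a version for nested spaces of the usual model selection argument (Barron *et al.* (1999)). Lemma 5.2 is a variant of the pathwise reduction of a vector martingale to a real one due to Rakhlin and Sridharan (2015), followed by an exponential supermartingale as in Freedman (1975). Related inequalities are in Pinelis (1994) and Janz (2026). Lemma 6.1 is a classical moment computation (Doukhan (1994), Rio (2017)). All of these lemmas are proved below. Beyond textbook facts, the oracle inequality relies only on Davydov's covariance inequality.

Section 2 sets out the assumptions and the projection spaces. Section 3 defines the estimator of $\ell$ and states the theorem. Section 4 extends it to $f$ and $(b^2+\sigma^2)f$. The proofs are in Section 5, and the mixing computation is in the appendix, Section 6.

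## 2. General setting and assumptions

### 2.1. The principle

Write $h^*(u)=\int e^{iux}h(x)\,dx$. Under the assumptions below, $\varepsilon_k$ is independent of $(X_k,Z_{k+1})$ and $\mathbb E(Z_{k+1}\mid X_k)=b(X_k)$. Hence

$$
\mathbb E\big(Z_{k+1}e^{iuZ_k}\big)=\ell^*(u)f_\varepsilon^*(u).
$$

One estimates the left side from $Z_1,\dots,Z_{n+1}$, divides by $f_\varepsilon^*$, and discards the frequencies above a cut-off chosen by penalization. The theorem is about this choice. We do not revisit the subsequent division by an estimator of $f$.

### 2.2. Notations and Assumptions

The norms of $\mathbb L^2(\mathbb R)$ and $\mathbb L^\infty(\mathbb R)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_\infty$. We work in Model (1) under the following assumptions.

- **A1** (i) The $\varepsilon_i$ are i.i.d. and centered, with variance $s_\varepsilon^2<\infty$. Their density $f_\varepsilon$ is square integrable and $f_\varepsilon^*$ has no zero.
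  (ii) The $\xi_i$ are i.i.d., centered and of variance one. They are the innovations of the model: $\xi_{i+1}$ is independent of $(X_j)_{j\le i}$.
- **A2** The sequence $(X_i)$ is strictly stationary, with marginal density $f$ and $\beta$-mixing coefficients $\beta(k)$ (see Section 6).
- **A3** The sequences $(X_i)$ and $(\varepsilon_i)$ are independent.
- **A4** The function to be estimated is square integrable.
- **A5** There are $c_0,c_1>0$, $\gamma\in\mathbb R$ and $\mu,\delta\ge0$ such that, for all $u$,
$$
c_0\le |f_\varepsilon^*(u)|\,(1+u^2)^{\gamma/2}e^{\mu|u|^\delta}\le c_1 .
$$

The mixing is called geometrical if $\beta(k)\le e^{-\theta k}$ for some $\theta>0$, and arithmetical with rate $\theta$ if $\beta(k)\le(1+k)^{-(1+\theta)}$. We set

$$
w(u)=|f_\varepsilon^*(u)|^{-2}\ge1,\qquad \Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}w(u)\,du\ge m .
$$

### 2.3. The projection spaces

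Let $S_m$ be the space of real functions in $\mathbb L^2(\mathbb R)$ whose Fourier transform vanishes outside $[-\pi m,\pi m]$. The orthogonal projection of $\psi$ on $S_m$ is written $\psi_m$, and $m$ ranges over $\mathcal M_n=\{1,\dots,m_n\}$.

No basis of $S_m$ is needed. We work in the complex space $\mathbb L^2([-\pi m,\pi m])$, regarded as a real Hilbert space with

$$
\langle h_1,h_2\rangle_m=\frac1{2\pi}\operatorname{Re}\int_{-\pi m}^{\pi m}h_1(u)\overline{h_2(u)}\,du,\qquad \|h\|_m^2=\langle h,h\rangle_m .
$$

The norm $\|h\|_m$ is nondecreasing in $m$. By Plancherel's formula, $\|t\|=\|t^*\|_m$ for $t\in S_m$.

## 3. Estimation of $\ell=bf$

### 3.1. The steps of the estimation

*First step: a fixed cut-off.* Put $W_k=Z_{k+1}$, $s^2=\mathbb E(W_1^2)>0$ and

$$
G(u)=\frac1n\sum_{k=1}^n\frac{W_ke^{iuZ_k}}{f_\varepsilon^*(u)}. \tag{2}
$$

The contrast of CLR is $\gamma_n(t)=\|t\|^2-\frac2n\sum_kW_ku_t^*(Z_k)$, where $u_t(x)=t^*(-x)/(2\pi f_\varepsilon^*(x))$. For $t\in S_m$ it equals

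$$
\|t^*\|_m^2-2\langle G,t^*\rangle_m=\|t^*-G\|_m^2-\|G\|_m^2 .
$$

Since $G(-u)=\overline{G(u)}$, its minimizer $\hat\ell_m$ over $S_m$ satisfies

$$
\hat\ell_m^{\,*}=G\,\mathbf 1_{[-\pi m,\pi m]},\qquad \gamma_n(\hat\ell_m)=-\|G\|_m^2 .
$$

*Second step: selection of the cut-off.* As in CLR, let

$$
\hat m\in\arg\min_{m\in\mathcal M_n}\big\{-\|G\|_m^2+\operatorname{pen}(m)\big\},\qquad
\operatorname{pen}(m)=\kappa s^2\,\frac{m^{\omega}\Delta(m)}n, \tag{3}
$$

where $\omega=0$ if $\delta<1/3$ and $\omega=\min\{(3\delta-1)/2,\ \delta\}$ if $\delta\ge1/3$. As in their theorem, the penalty contains the true second moment $s^2$. Finally, define

$$
c_\varepsilon=1\quad\text{if }\delta<1,\qquad c_\varepsilon=1+2\mu\pi^\delta\quad\text{if }\delta\ge1 .
$$

### 3.2. Risk bound for $\hat\ell_{\hat m}$

**THEOREM 3.1.** *Suppose that **A1**–**A5** hold and that, for some $p>4$,*

$$
\mathbb E|W_1|^p<\infty,\qquad \sum_{k\ge1}k\,\beta(k)^{1-4/p}<\infty. \tag{4}
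$$

*Let $\kappa\ge720\,c_\varepsilon$, and suppose that $\operatorname{pen}(m)\le1$ for all $m\in\mathcal M_n$. Then*

$$
\mathbb E\|\hat\ell_{\hat m}-\ell\|^2\le 3\inf_{m\in\mathcal M_n}\big(\|\ell-\ell_m\|^2+\operatorname{pen}(m)\big)+\frac{C'}n, \tag{5}
$$

*where $C'$ depends on the model and on $p$, but not on $n$ or $m_n$.*

This contains Theorem 3.1 of CLR. They assume that $b(X_1)$, $\sigma(X_1)$ and $\xi_1$ have moments of order 8, that $\varepsilon_1$ has a moment of order 6, and that the mixing is geometrical or arithmetical with $\theta>14$. Then $W_1=b(X_1)+\sigma(X_1)\xi_2+\varepsilon_2$ has a moment of order 6, and (4) holds with $p=6$, for which $\theta>5$ would be enough.

**REMARK 3.1.** CLR leave $\kappa$ unspecified. Our threshold, which is not optimized, is numerical when $\delta<1$. Otherwise it depends only on the known noise, as does the constant of Comte *et al.* (2008). No numerical constant can serve for all noises: for $\mathcal N(0,2\mu)$ errors, a bound of the form (5) can fail whenever $\kappa<4\mu\pi^2/3$ (Section 5.5).

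## 4. Estimation of $f$ and $(b^2+\sigma^2)f$

The form of the weights plays no role in the proof. Let $g$ be a real measurable function and set

$$
W_k=g(Z_{k+1}),\qquad s^2=\mathbb E(W_1^2),\qquad \psi(x)=f(x)\,\mathbb E(W_1\mid X_1=x).
$$

Then $\psi^*(u)=\mathbb E(W_ke^{iuX_k})$. Define $G$ and $\hat m$ by (2) and (3), and let $\hat\psi_m^{\,*}=G\,\mathbf 1_{[-\pi m,\pi m]}$.

**THEOREM 4.1.** *Suppose that $s>0$ and that the assumptions of Theorem 3.1 hold for these weights and for the target $\psi$. Then (5) holds with $\psi$ in place of $\ell$, with a constant $C'$ that also depends on $g$.*

Theorem 3.1 is the case $g(z)=z$. The choice $g\equiv1$ gives $\psi=f$ and contains Theorem 3.2 of CLR (take $p=8$). The choice $g(z)=z^2-s_\varepsilon^2$ gives $\psi=(b^2+\sigma^2)f$ and contains their Theorem 4.1 (take $p=6$).

## 5. Proofs

### 5.1. Proof of Theorems 3.1 and 4.1

We use the notation of Section 4. Let $R=G-\psi^*$ and $D_m=c_\varepsilon m^\omega\Delta(m)$. The assumptions on the penalty give, for $m\in\mathcal M_n$,

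$$
\operatorname{pen}(m)\ge 720\,s^2D_m/n,\qquad m\le\Delta(m)\le D_m\le n/s^2. \tag{6}
$$

Constants implied by $O(\cdot)$ do not depend on $n$ or $m_n$. We need three lemmas, which are proved in Sections 5.2–5.4. The first is deterministic.

**LEMMA 5.1.** *Suppose that $\zeta\ge0$ and that $\|R\|_m^2\le\operatorname{pen}(m)/4+\zeta$ for all $m\in\mathcal M_n$. Then, for all $m\in\mathcal M_n$,*

$$
\|\hat\psi_{\hat m}-\psi\|^2\le2\|\psi-\psi_m\|^2+\tfrac52\operatorname{pen}(m)+2\zeta .
$$

**LEMMA 5.2.** *Let $d_1,\dots,d_n$ be martingale differences for a filtration $(\mathcal F_k)$, with values in a separable real Hilbert space with norm $|\cdot|$. Let $r,\lambda>0$ and suppose that $\lambda|d_k|\le1$. Let $v_k$ be $\mathcal F_{k-1}$-measurable real variables such that $\mathbb E(\langle d_k,h\rangle^2\mid\mathcal F_{k-1})\le v_k$ for every $\mathcal F_{k-1}$-measurable $h$ with $|h|\le1$. Then there is a random variable $L>0$ with $\mathbb EL\le1$ such that*

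$$
\Big|\sum_kd_k\Big|\le r+\frac1{2r}\sum_k|d_k|^2+\lambda\sum_kv_k+\frac{\ln L}\lambda .
$$

The third lemma is the only place where **A5** is used. Define

$$
F_h(y)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{h(u)e^{iuy}}{f_\varepsilon^*(u)}\,du,\qquad v(m)=\sup_{\|h\|_m\le1}\mathbb E|F_h(\varepsilon_1)|^2 .
$$

**LEMMA 5.3.** *There is an integer $m_0\ge3$, depending only on the noise, such that $v(m)\ln D_m\le D_m$ for all $m\ge m_0$.*

**Decomposition of the error.** Let

$$
H_k(u)=e^{iuX_k}\Big(\frac{e^{iu\varepsilon_k}}{f_\varepsilon^*(u)}-1\Big),\qquad \tau=\frac{s\sqrt n}{2\ln(2+n/s^2)} .
$$

Then $nR=A+B+T$, where

$$
A=\sum_{k=1}^nW_k\mathbf 1_{|W_k|\le\tau}H_k,\qquad B=\sum_{k=1}^nW_k\mathbf 1_{|W_k|>\tau}H_k,\qquad T(u)=\sum_{k=1}^n\big(W_ke^{iuX_k}-\psi^*(u)\big).
$$

Mixing enters only through the following bounds, proved in Lemma 6.1:

$$
\sup_u\mathbb E|T(u)|^4=O(n^2),\qquad \operatorname{Var}\Big(\sum_{k=1}^nW_k^2\Big)=O(n). \tag{7}
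$$

Let $\mathcal G_k$ be the $\sigma$-algebra generated by the whole sequence $(X_j)$ and by $(\varepsilon_j)_{j>k}$. These $\sigma$-algebras increase as $k$ decreases. The variables $W_k$ and $X_k$ are $\mathcal G_k$-measurable, $\varepsilon_k$ is independent of $\mathcal G_k$, and $H_k$ is $\mathcal G_{k-1}$-measurable. Moreover,

$$
\mathbb E(H_k(u)\mid\mathcal G_k)=0,\qquad \mathbb E(|H_k(u)|^2\mid\mathcal G_k)=w(u)-1,\qquad |H_k(u)|^2\le4w(u).
$$

Thus the terms of $A$ and of $B$, read in the order $k=n,\dots,1$, are martingale differences. By orthogonality, for every $m\ge1$,

$$
\mathbb E\|A\|_m^2\le ns^2\Delta(m),\qquad \mathbb E\|B\|_m^2\le n\Delta(m)\,\mathbb E\big(W_1^2\mathbf 1_{|W_1|>\tau}\big). \tag{8}
$$

Next, let $h$ be $\mathcal G_k$-measurable with $\|h\|_m\le1$, and put $\tilde h(u)=\overline{h(u)}e^{iuX_k}$. Then $\|\tilde h\|_m\le1$, and $\langle H_k,h\rangle_m$ is the real part of $F_{\tilde h}(\varepsilon_k)-\mathbb E(F_{\tilde h}(\varepsilon_k)\mid\mathcal G_k)$. Therefore

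$$
\mathbb E\big(\langle H_k,h\rangle_m^2\mid\mathcal G_k\big)\le v(m),\qquad \|H_k\|_m^2\le4\Delta(m). \tag{9}
$$

**The term $T$.** Apply the inequality $x\le a+x^2/a$ with $x=|T(u)|^2$ and $a=ns^2w(u)$, and integrate in $u$. For every $m$,

$$
\|T\|_m^2\le ns^2\Delta(m)+\zeta_T,\qquad \zeta_T=\frac1{2\pi ns^2}\int_{\mathbb R}|T(u)|^4\,|f_\varepsilon^*(u)|^2\,du .
$$

Since $f_\varepsilon^*$ is square integrable, (7) gives $\mathbb E\zeta_T=O(n)$.

**The term $B$.** For $m\in\mathcal M_n$ we have $\|B\|_m^2\le\zeta_B:=\|B\|_{m_n}^2$. By (8) and (6),

$$
\mathbb E\zeta_B\le\frac ns\cdot\frac{n\tau^{2-p}}{s}\,\mathbb E|W_1|^p=O(n),
$$

because $n\tau^{2-p}$ is bounded when $p>4$.

**The term $A$.** Put $V=(ns^2)^{-1}\sum_kW_k^2$. For $m_0\le m\le m_n$, apply Lemma 5.2 in reversed time to the terms $d_k$ of $A$, with the norm $\|\cdot\|_m$ and with

$$
r=s\sqrt{nD_m},\qquad \lambda=\frac{\ln D_m}r,\qquad v_k=W_k^2\,v(m).
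$$

The variance condition holds by (9). By (9), (6) and Lemma 5.3,

$$
\lambda\|d_k\|_m\le\frac{2\tau\ln D_m}{s\sqrt n}\le1,\qquad \frac1{2r}\sum_k\|d_k\|_m^2\le2rV,\qquad \lambda\sum_kv_k\le rV .
$$

We obtain a variable $L_m>0$, with $\mathbb EL_m\le1$, such that

$$
\|A\|_m\le r\Big(1+3V+\frac{\ln L_m}{\ln D_m}\Big)\le r\Big(7+3|V-1|+\sqrt{L_m/D_m^3}\Big).
$$

The second inequality uses $\ln L_m\le3\ln D_m+\sqrt{L_m/D_m^3}$ and $\ln D_m\ge1$. The Cauchy–Schwarz inequality, with $7^2+3^2+1=59$, and (6) now give

$$
\|A\|_m^2\le59\Big(ns^2D_m+n^2(V-1)^2+\frac{ns^2L_m}{m^2}\Big).
$$

For $m<m_0$ we use $\|A\|_m\le\|A\|_{m_0}$. Hence $\|A\|_m^2\le59\,ns^2D_m+\zeta_A$ for all $m\in\mathcal M_n$, where

$$
\zeta_A=\|A\|_{m_0}^2+59\,n^2(V-1)^2+59\,ns^2\sum_{m_0\le m\le m_n}\frac{L_m}{m^2}.
$$

The three terms have expectation $O(n)$, by (8), by (7) and by $\mathbb EL_m\le1$ respectively.

**Conclusion.** Let $\zeta=3(\zeta_A+\zeta_B+\zeta_T)/n^2$, so that $\mathbb E\zeta=O(1/n)$. For all $m\in\mathcal M_n$,

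$$
\|R\|_m^2\le\frac3{n^2}\big(\|A\|_m^2+\|B\|_m^2+\|T\|_m^2\big)\le\frac{180\,s^2D_m}n+\zeta\le\frac{\operatorname{pen}(m)}4+\zeta .
$$

Apply Lemma 5.1 and take expectations. $\square$

### 5.2. Proof of Lemma 5.1

Fix $m$. Let $J$ be the set of frequencies $u$ such that $|u|$ lies between $\pi m$ and $\pi\hat m$, and put $\|h\|_J^2=(2\pi)^{-1}\int_J|h|^2$. By Plancherel's formula,

$$
\|\hat\psi_{\hat m}-\psi\|^2=\|R\|_{\hat m}^2+\|\psi-\psi_{\hat m}\|^2 .
$$

If $\hat m\le m$, then (3) gives $\|G\|_J^2\le\operatorname{pen}(m)$, so $\|\psi^*\|_J^2\le2\|R\|_J^2+2\operatorname{pen}(m)$. Thus

$$
\|\hat\psi_{\hat m}-\psi\|^2=\|R\|_{\hat m}^2+\|\psi^*\|_J^2+\|\psi-\psi_m\|^2\le2\|R\|_m^2+2\operatorname{pen}(m)+\|\psi-\psi_m\|^2 .
$$

The hypothesis on $\|R\|_m^2$ gives the result.

If $\hat m>m$, the hypothesis and (3) give

$$
4\|R\|_{\hat m}^2-4\zeta\le\operatorname{pen}(\hat m)\le\operatorname{pen}(m)+\|G\|_J^2\le\operatorname{pen}(m)+2\|R\|_{\hat m}^2+2\|\psi-\psi_m\|^2 .
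$$

Hence $\|R\|_{\hat m}^2\le\operatorname{pen}(m)/2+\|\psi-\psi_m\|^2+2\zeta$. It remains to add $\|\psi-\psi_{\hat m}\|^2\le\|\psi-\psi_m\|^2$. $\square$

### 5.3. Proof of Lemma 5.2

Let $M_k=d_1+\dots+d_k$, with $M_0=0$. Put $\rho_k=(r^2+|M_k|^2)^{1/2}$ and $y_k=\langle d_k,M_{k-1}/\rho_{k-1}\rangle$. Then

$$
\rho_k-\rho_{k-1}\le\frac{\rho_k^2-\rho_{k-1}^2}{2\rho_{k-1}}\le y_k+\frac{|d_k|^2}{2r}.
$$

Summing over $k$ gives $|M_n|\le\rho_n\le r+(2r)^{-1}\sum_k|d_k|^2+\sum_ky_k$.

The vector $M_{k-1}/\rho_{k-1}$ is $\mathcal F_{k-1}$-measurable and has norm at most one. So $y_k$ is conditionally centered, has conditional variance at most $v_k$, and satisfies $\lambda|y_k|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E(e^{\lambda y_k}\mid\mathcal F_{k-1})\le e^{\lambda^2v_k}$. By successive conditioning, $L=\exp(\lambda\sum_ky_k-\lambda^2\sum_kv_k)$ has mean at most one. Finally, $\sum_ky_k=\lambda\sum_kv_k+\lambda^{-1}\ln L$. $\square$

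### 5.4. Proof of Lemma 5.3

Let $\bar w(m)=\max_{|u|\le\pi m}w(u)$, so that $\Delta(m)\le m\bar w(m)$. If $\|h\|_m\le1$, then $\|F_h\|_\infty^2\le\Delta(m)$ by the Cauchy–Schwarz inequality, and $\|F_h\|^2\le\bar w(m)$ by Plancherel's formula. Since $\mathbb E|F_h(\varepsilon_1)|^2=\int|F_h|^2f_\varepsilon$, it follows that

$$
v(m)\le\min\Big\{\|f_\varepsilon\|\sqrt{\Delta(m)\bar w(m)},\ \ \|f_\varepsilon\|_\infty\bar w(m),\ \ \Delta(m)\Big\}. \tag{10}
$$

By **A5**, $w$ lies between two positive multiples of $\varphi(u)=(1+u^2)^\gamma e^{2\mu|u|^\delta}$. Each of the three cases below uses one of the bounds in (10), and $m\to\infty$ throughout.

*Case $\mu\delta=0$.* Here $\gamma>1/2$ because $f_\varepsilon\in\mathbb L^2$. The quantities $\bar w(m)$ and $\Delta(m)$ have exact orders $m^{2\gamma}$ and $m^{2\gamma+1}$. The first bound gives $v(m)\ln D_m/D_m=O(m^{-1/2}\ln m)\to0$.

*Case $\mu>0$, $0<\delta<1$.* The density $f_\varepsilon$ is bounded because $f_\varepsilon^*$ is integrable. As $\varphi$ is eventually increasing, $\bar w(m)=O(\varphi(\pi m))$ and $\ln D_m=O(m^\delta)$. On the interval $[\pi m-m^{1-\delta},\pi m]$ we have $(\ln\varphi)'=O(m^{\delta-1})$, so $\varphi$ stays above a fixed positive multiple of $\varphi(\pi m)$ there. Hence $\bar w(m)/\Delta(m)=O(m^{\delta-1})$, and the second bound gives

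$$
v(m)\ln D_m/D_m=O(m^{2\delta-1-\omega}).
$$

This tends to zero, since $\omega\ge(3\delta-1)/2>2\delta-1$.

*Case $\mu>0$, $\delta\ge1$.* Here $\omega=\delta$, and $\ln D_m\le2\mu(\pi m)^\delta+O(\ln m)\le c_\varepsilon m^\delta$ for large $m$. The third bound gives $v(m)\ln D_m\le c_\varepsilon m^\delta\Delta(m)=D_m$. $\square$

### 5.5. Proof of Remark 3.1

This subsection is not needed for the theorems. Take $b=0$, $\sigma=1$, $\xi_1\sim\mathcal N(0,1)$ and $\varepsilon_1\sim\mathcal N(0,2\mu)$. Then the $Z_k$ are i.i.d., $\ell=0$, $\omega=2$ and $w(u)=e^{2\mu u^2}$. Let $\mathcal M_n$ be the largest collection allowed.

Fix $m$, and let $\chi_m$ be the characteristic function of the density $w/(2\pi\Delta(m))$ on $[-\pi m,\pi m]$. For large $n$, use (3) and project $G$ on the unit vector $(w/\Delta(m))^{1/2}$. This gives

$$
n\|\hat\ell_{\hat m}\|^2\ge n\|G\|_m^2-n\operatorname{pen}(m)\ge\Delta(m)\Big[\Big(\frac1{\sqrt n}\sum_{k=1}^nZ_{k+1}\chi_m(Z_k)\Big)^2-\kappa s^2m^2\Big].
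$$

The summands are stationary, centered, uncorrelated and 1-dependent. The normalized sum is therefore asymptotically $\mathcal N(0,s^2\mathbb E\chi_m^2(Z_1))$.

As $m\to\infty$, the density above concentrates at $\pm\pi m$, so $\chi_m(z)-\cos(\pi mz)\to0$ for every $z$. Consequently $\mathbb E\chi_m^2(Z_1)\to1/2$. With $N$ standard normal, Fatou's lemma gives, for every large $m$,

$$
\liminf_{n\to\infty}n\,\mathbb E\|\hat\ell_{\hat m}\|^2\ge s^2\Delta(m)\,\mathbb E(N^2/3-\kappa m^2)_+=\exp\big\{(2\mu\pi^2-3\kappa/2)m^2+o(m^2)\big\}.
$$

If $\kappa<4\mu\pi^2/3$, the right side is unbounded in $m$. The right side of (5), however, is $O(1/n)$. $\square$

## 6. Appendix

For two $\sigma$-algebras $\mathcal F$ and $\mathcal F'$, let

$$
\alpha(\mathcal F,\mathcal F')=\sup_{E\in\mathcal F,\,E'\in\mathcal F'}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')| .
$$

The only property of the $\beta$-mixing coefficients that we use is

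$$
\alpha\big(\sigma(X_l,\ l\le i),\ \sigma(X_l,\ l\ge i+k)\big)\le\beta(k)\le1\qquad\text{for all } i,k\ge1 .
$$

We recall the inequality of Davydov (1968), in the form given by Doukhan (1994, Section 1.2.2). If the real variables $U$ and $U'$ are measurable with respect to $\mathcal F$ and $\mathcal F'$ respectively, and if $a,a'>1$ satisfy $1/a+1/a'<1$, then

$$
|\operatorname{Cov}(U,U')|\le8\,\alpha(\mathcal F,\mathcal F')^{1-1/a-1/a'}(\mathbb E|U|^a)^{1/a}(\mathbb E|U'|^{a'})^{1/a'}. \tag{11}
$$

**LEMMA 6.1.** *Under **A1**(i), **A2**, **A3** and (4), the bounds (7) hold.*

**Proof.** Let $\Theta_k=(X_k,X_{k+1},\varepsilon_{k+1})$. Take $j\ge2$, $E\in\sigma(\Theta_k,\ k\le i)$ and $E'\in\sigma(\Theta_k,\ k\ge i+j)$. Given the sequence $X$, these events are independent, so

$$
\operatorname{Cov}(\mathbf 1_E,\mathbf 1_{E'})=\operatorname{Cov}\big(\mathbb P(E\mid X),\mathbb P(E'\mid X)\big).
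$$

The two conditional probabilities are $[0,1]$-valued functions of $(X_l)_{l\le i+1}$ and of $(X_l)_{l\ge i+j}$ respectively. Writing each as the integral of the indicators of its level sets shows that the covariance is at most $\beta(j-1)$ in absolute value.

Put $q_0=q_1=1$ and $q_j=\beta(j-1)^{1-4/p}$ for $j\ge2$. By (4), $Q=\sum_j(j+1)q_j$ is finite.

Let $U_k$ be a fixed real function of $\Theta_k$, with $\mathbb E|U_k|^p\le K^p$. Consider a product of $\nu\le4$ such variables with ordered indices, and cut it in two at a gap of length $j$. By (11) and Hölder's inequality, the covariance of the two parts is at most $8K^\nu q_j$ in absolute value. With $U_k=W_k$ and $\nu=4$, this gives $\operatorname{Var}(\sum_kW_k^2)\le16K^4Qn$.

Now suppose that the $U_k$ are centered. For $k_1\le k_2\le k_3\le k_4$, cut at the largest of the three gaps, of length $j$ say. The product of the expectations of the two parts vanishes unless the cut is in the middle. Hence

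$$
|\mathbb E(U_{k_1}U_{k_2}U_{k_3}U_{k_4})|\le8K^4q_j+64K^4q_{k_2-k_1}q_{k_4-k_3}.
$$

At most $3n(j+1)^2\le3n^2(j+1)$ ordered quadruples in $\{1,\dots,n\}$ have largest gap $j$. Therefore

$$
\mathbb E\Big(\sum_{k=1}^nU_k\Big)^4\le4!\,K^4\,(24Q+64Q^2)\,n^2 .
$$

Apply this to the real and imaginary parts of $W_ke^{iuX_k}-\psi^*(u)$. The constant $K=2(\mathbb E|W_1|^p)^{1/p}$ is valid for every $u$, which gives the first bound in (7). $\square$

## References

[1] Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

[2] Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or $\beta$-mixing regression via model selection. *Ann. Statist.* **29**, 839–875.

[3] Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.

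[4] Comte, F., Dedecker, J. and Taupin, M.-L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* **17**, 87–112. arXiv:math/0606166.

[5] Comte, F., Lacour, C. and Rozenholc, Y. (2010). Adaptive estimation of the dynamics of a discrete time stochastic volatility model. *J. Econometrics* **154**, 59–73. HAL version: hal-00170740v1.

[6] Comte, F. and Merlevède, F. (2002). Adaptive estimation of the stationary density of discrete and continuous time mixing processes. *ESAIM Probab. Statist.* **6**, 211–238.

[7] Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006). Penalized contrast estimator for adaptive density deconvolution. *Canad. J. Statist.* **34**, 431–452.

[8] Comte, F. and Taupin, M.-L. (2007). Adaptive estimation in a nonparametric regression model with errors-in-variables. *Statist. Sinica* **17**, 1065–1090.

[9] Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13**, 691–696.

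[10] Doukhan, P. (1994). *Mixing: Properties and Examples*. Lecture Notes in Statistics 85. Springer, New York.

[11] Duval, C. and Kappus, J. (2018). An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.

[12] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

[13] Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

[14] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

[15] Rakhlin, A. and Sridharan, K. (2015). On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

[16] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

[17] Tribouley, K. and Viennet, G. (1998). $\mathbb L_p$ adaptive density estimation in a $\beta$ mixing framework. *Ann. Inst. H. Poincaré Probab. Statist.* **34**, 179–208.
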